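# A short convergence proof for the interior proximal bundle algorithm with variable metric on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Alvarez and López for their bundle algorithm, which minimizes a finite convex function under a symmetric cone constraint. The assumptions are theirs: an injective constraint map, a strictly feasible start, a nonempty bounded solution set and, for complementarity in the limit, bounded regularization parameters. One quadratic identity, evaluated at three points, yields strict feasibility, convergence of the null steps and the estimates for the serious steps. We then prove that every cluster point is optimal if the parameters are also bounded away from zero. Two examples show that neither bound on the parameters can simply be dropped.

**Keywords:** Euclidean Jordan algebra; symmetric cone programming; bundle methods; variable metric; affine scaling

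## 1. Introduction

Given a Euclidean Jordan algebra $\mathbb V$ with cone of squares $\mathcal K$, we study the problem

$$
\text{(SCP)}\qquad f_*=\min\{f(x): w(x)=\mathbb Ax+b\in\mathcal K\},
$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\mathbb A:\mathbb R^n\to\mathbb V$ is linear and injective, and $b\in\mathbb V$. We assume a strictly feasible point and a nonempty bounded solution set. Polyhedral, second-order cone and semidefinite constraints all have this form.

Alvarez and López [1] proposed an *interior proximal bundle algorithm with variable metric* (IPBAVM) for this problem. Its subproblems ignore the constraint, and a sufficiently large regularization parameter $\gamma_k$ keeps their solutions strictly feasible. The main convergence theorem is [1, Theorem 4.4], supported by [1, Proposition 4.1 and Theorems 4.2, 4.3]. Its complementarity assertion needs $\{\gamma_k\}$ bounded, a choice made in [1, Remark 2].

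The proof in [1] treats feasibility and null steps by separate arguments. It then identifies the serious steps with iterations of a second, inexact proximal algorithm (IPAVM), whose analysis rests partly on [2].

We prove all four results directly from one identity, (5) below. Evaluating it at the next trial point and at the proximal point gives convergence of the null steps. Evaluating it at the centre gives both strict feasibility and the estimate behind the main theorem. This removes the separate feasibility analysis and the whole passage through IPAVM.

The identity and its use for null steps are classical; see Correa and Lemaréchal [3] and also [1, Theorem 4.2]. Our null-step argument is essentially that of Liao and Zheng [4, Lemmas 1–3], who work in a fixed Euclidean metric. Bounding the first subproblem value by the cut at the centre is a familiar step in complexity analyses such as [5]. The simplification here is that these same inequalities also do the work required by the cone constraint.

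The main theorem of [1] stops short of optimality. The abstract of [1] announces that all limit points are optimal, but the text treats only special cases [1, Propositions 3.3–3.5]. We prove optimality on every symmetric cone when the $\gamma_k$ stay in a compact subinterval of $(0,\infty)$, and show that it can fail when $\gamma_k\to0$.

This question belongs to the theory of Dikin's affine scaling method [6], which can fail for semidefinite programs [7]. The closest positive results that we know concern gradient methods with Armijo-type rules: Bomze et al. [8] for linear constraints, and Qian, Liao and Sun [9] for convex semidefinite programs. Our potential is the linear part of the Bregman distance of the logarithmic barrier. Such potentials are well known from Hessian gradient flows [10] and mirror descent [11], and we claim no novelty for this choice.

Section 2 collects the algebraic facts. Section 3 states the algorithm and proves the convergence theorem. Optimality is treated in Section 4, the examples are in Section 5, and Section 6 concludes.

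### Notation

We write $\mathcal F=\{x:w(x)\in\mathcal K\}$ and $\mathcal F^0=\{x:w(x)\in\operatorname{int}\mathcal K\}$, and put $\|\mathbb A^{-1}\|=\max_{v\ne0}\|v\|/\|\mathbb Av\|$. The inclusion $g\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon$ for all $y$, and $\partial f=\partial_0f$.

## 2. Preliminaries on Euclidean Jordan algebras

Let $\mathbb V$ have rank $r$, unit $e$ and inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$. The quadratic representation of $z$ is $\mathcal Q_zy=2z\circ(z\circ y)-z^2\circ y$. We use the following standard facts [12, Chapters II and III].

- Each $y\in\mathbb V$ has a spectral decomposition $y=\sum_{i=1}^r\lambda_ie_i$ in a Jordan frame, and $\|y\|^2=\sum_i\lambda_i^2$. It lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when all $\lambda_i\ge0$ (all $\lambda_i>0$). The cone $\mathcal K$ is closed and self-dual.
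- For $z\in\operatorname{int}\mathcal K$, the operator $T=\mathcal Q_{z^{1/2}}$ is self-adjoint and positive definite. It satisfies $T^2=\mathcal Q_z$, $Te=z$ and $T\mathcal K=\mathcal K$, and $(Ty)^{-1}=T^{-1}y^{-1}$ for invertible $y$.

**Lemma 2.1.** *Let $z\in\operatorname{int}\mathcal K$, $d\in\mathbb V$ and $\rho=\langle\mathcal Q_z^{-1}d,d\rangle^{1/2}$. Then:*

(i) *$z+d\in\operatorname{int}\mathcal K$ if $\rho<1$;*

(ii) *$|\langle\mathcal Q_z^{-1}d,z\rangle|\le\sqrt r\,\rho$.*

*Proof.* Put $E=T^{-1}d$. Then $\|E\|=\rho$, so the eigenvalues of $E$ lie in $[-\rho,\rho]$. Since $z+d=T(e+E)$, part (i) follows. For (ii), note that $\langle\mathcal Q_z^{-1}d,z\rangle=\langle E,e\rangle$ and $\|e\|=\sqrt r$. ∎

## 3. Interior proximal bundle algorithm with variable metric

Our standing assumptions are those of the convergence theorem of [1]:

**(A1)** $f$ is convex and finite on $\mathbb R^n$, and $\mathbb A$ is injective.

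**(A2)** $\mathcal F^0\neq\emptyset$.

**(A3)** The solution set of (SCP) is nonempty and bounded.

They have two standard consequences. Subgradients of $f$ are bounded on bounded sets [13, Theorem 24.7], and every set $\{x\in\mathcal F:f(x)\le\alpha\}$ is bounded [13, Corollary 8.7.1].

### 3.1. Algorithm IPBAVM

For $x\in\mathcal F^0$ define

$$
H_x=\mathbb A^\top\mathcal Q_{w(x)}^{-1}\mathbb A,\qquad
\|v\|_x^2=\langle H_xv,v\rangle,\qquad
\kappa(x)=\|\mathbb A^{-1}\|\,\lambda_{\max}(\mathcal Q_{w(x)})^{1/2}.
$$

These definitions give

$$
\|v\|\le\|\mathbb A^{-1}\|\,\|\mathbb Av\|\le\kappa(x)\|v\|_x. \tag{1}
$$

We state the algorithm with the general models allowed in [1, Remark 4] and without a stopping rule. The inner counter $\ell$ restarts at each centre.

**Algorithm IPBAVM.** Fix $m\in(0,1)$ and $x^0\in\mathcal F^0$, and put $k=0$.

**Step 0.** Choose $g^k\in\partial f(x^k)$ and $\gamma_k>\bar\gamma_k:=\kappa(x^k)\|g^k\|$. Put $\ell=0$, $y^0=x^k$ and $h^0=g^k$.

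**Step 1.** Choose a convex model $\varphi_\ell\le f$ such that

$$
\varphi_\ell\ge f(y^\ell)+\langle h^\ell,\cdot-y^\ell\rangle, \tag{2}
$$

$$
\varphi_\ell\ge l_{\ell-1}\quad\text{if }\ell\ge1. \tag{3}
$$

**Step 2.** Let $y^{\ell+1}$ minimize $\varphi_\ell+\frac{\gamma_k}2\|\cdot-x^k\|_{x^k}^2$ over $\mathbb R^n$. Then $a^\ell:=\gamma_kH_{x^k}(x^k-y^{\ell+1})$ belongs to $\partial\varphi_\ell(y^{\ell+1})$. Define the aggregate cut, the predicted decrease and the model error by

$$
l_\ell=\varphi_\ell(y^{\ell+1})+\langle a^\ell,\cdot-y^{\ell+1}\rangle,\qquad
D_\ell=f(x^k)-\varphi_\ell(y^{\ell+1}),\qquad
R_\ell=f(y^{\ell+1})-\varphi_\ell(y^{\ell+1}).
$$

**Step 3.** Apply the descent test

$$
f(y^{\ell+1})\le f(x^k)-mD_\ell,\qquad\text{equivalently}\qquad R_\ell\le(1-m)D_\ell. \tag{4}
$$

- *Serious step.* If (4) holds, put $x^{k+1}=y^{\ell+1}$, $\tilde g^k=a^\ell$, $\delta_k=D_\ell$ and $\xi_{k+1}=R_\ell$. Increase $k$ and return to Step 0.
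- *Null step.* Otherwise choose $h^{\ell+1}\in\partial f(y^{\ell+1})$, increase $\ell$ and return to Step 1.

**Remark 1.** The threshold in [1] adds a nonnegative tolerance to $\|g^k\|$, so every parameter admitted there is admitted here. The polyhedral model of [1] keeps the newest cut and the cuts with nonzero multiplier. It satisfies (3) because the aggregate cut is a convex combination of the latter.

### 3.2. Strictly feasible iterates

Fix a centre $x=x^k\in\mathcal F^0$, and abbreviate

$$
\gamma=\gamma_k,\qquad q=\tfrac\gamma2\|\cdot-x\|_x^2,\qquad \mu_\ell=\varphi_\ell(y^{\ell+1})+q(y^{\ell+1}).
$$

By the definition of $a^\ell$, the quadratic function $l_\ell+q$ has zero gradient at $y^{\ell+1}$. Hence

$$
\boxed{\;l_\ell(y)+q(y)=\mu_\ell+\tfrac\gamma2\|y-y^{\ell+1}\|_x^2\quad\text{for all }y.\;} \tag{5}
$$

Let $p$ be the proximal point, that is, the minimizer of $\Phi=f+q$. We evaluate (5) at $x$, at $p$ and, after a null step, at $y^{\ell+2}$. Using $l_\ell\le\varphi_\ell\le f$ at the first two points and (3) at the third, we obtain

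$$
\tfrac\gamma2\|x-y^{\ell+1}\|_x^2\le f(x)-\mu_\ell, \tag{6}
$$

$$
\tfrac\gamma2\|p-y^{\ell+1}\|_x^2\le\Phi(p)-\mu_\ell, \tag{7}
$$

$$
\tfrac\gamma2\|y^{\ell+2}-y^{\ell+1}\|_x^2\le\mu_{\ell+1}-\mu_\ell. \tag{8}
$$

**Proposition 3.1** (cf. [1, Proposition 4.1]). *Every trial point satisfies $\|y^{\ell+1}-x^k\|_{x^k}\le\bar\gamma_k/\gamma_k$ and belongs to $\mathcal F^0$. In particular, the algorithm is well defined.*

*Proof.* Put $t=\|y^1-x\|_x$. By (8), then (2) and (1),

$$
\mu_\ell\ge\mu_0\ge f(x)-\bar\gamma_kt+\tfrac\gamma2t^2\ge f(x)-\frac{\bar\gamma_k^2}{2\gamma}.
$$

Now (6) gives the bound. Since $\bar\gamma_k/\gamma<1$, Lemma 2.1(i) gives $y^{\ell+1}\in\mathcal F^0$. Induction on $k$ finishes the proof. ∎

**Remark 2.** The argument in [1] uses $\varphi_\ell(x^k)=f(x^k)$ for every $\ell$, which may fail once the cut at the centre is discarded. The proof above needs that cut only for $\ell=0$.

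### 3.3. Convergence of IPBAVM

**Theorem 3.2** (cf. [1, Theorems 4.2 and 4.3]). *Fix a centre $x=x^k\in\mathcal F^0$ and any $\gamma>0$.*

(i) *Suppose that only null steps are taken, regardless of (4). Then $a^\ell\in\partial_{R_\ell}f(y^{\ell+1})$, the sequence $\{y^\ell\}$ is bounded, $0\le R_\ell\to0$, and $y^\ell\to p$.*

(ii) *If $x$ does not solve (SCP), then (4) holds for some finite $\ell$.*

*Proof.* (i) The inclusion restates $l_\ell\le f$, and $R_\ell\ge0$ because $\varphi_\ell\le f$. By (8) and (6), $\{\mu_\ell\}$ is nondecreasing and bounded above by $f(x)$. Hence $\{y^\ell\}$ is bounded by (6), and $y^{\ell+1}-y^\ell\to0$ by (8). The subgradients $h^\ell$ are therefore bounded, and (2) gives

$$
R_\ell\le f(y^{\ell+1})-f(y^\ell)-\langle h^\ell,y^{\ell+1}-y^\ell\rangle
\le\langle h^{\ell+1}-h^\ell,y^{\ell+1}-y^\ell\rangle\to0.
$$

The right side of (7) is at most $\Phi(y^{\ell+1})-\mu_\ell=R_\ell$, so $y^\ell\to p$.

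(ii) Suppose that (4) always fails. By (7) and part (i),

$$
\Phi(x)-\Phi(p)\le f(x)-\mu_\ell\le D_\ell<\frac{R_\ell}{1-m}\to0.
$$

Thus $x$ minimizes $f+q$. Since $\nabla q(x)=0$, we get $0\in\partial f(x)$, so $x$ solves (SCP). ∎

For the serious steps, define the step lengths and the dual estimates by

$$
\rho_k=\|x^{k+1}-x^k\|_{x^k},\qquad
s^k=\gamma_k\mathcal Q_{w(x^k)}^{-1}\big(w(x^k)-w(x^{k+1})\big). \tag{9}
$$

Lemma 2.1(ii) gives

$$
|\langle s^k,w(x^k)\rangle|\le\sqrt r\,\gamma_k\rho_k. \tag{10}
$$

We can now prove the main theorem.

**Theorem 3.3** (cf. [1, Theorem 4.4]). *Assume (A1)–(A3), and suppose that there are infinitely many serious steps. Then:*

(i) *$\sum_k\delta_k<\infty$ and $\sum_k\xi_{k+1}<\infty$;*

(ii) *$\sum_k\gamma_k\rho_k^2<\infty$, the sequence $\{x^k\}$ is bounded, and $\{f(x^k)\}$ converges;*

(iii) *if $\{\gamma_k\}$ is bounded, then $\langle s^k,w(x^k)\rangle\to0$, and every cluster point $(\tilde x,\tilde s,\tilde g)$ of $\{(x^k,s^k,\tilde g^k)\}$ satisfies*

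$$
\tilde g=\mathbb A^\top\tilde s,\qquad w(\tilde x)\in\mathcal K,\qquad\langle w(\tilde x),\tilde s\rangle=0.
$$

*Proof.* At a serious step, $\delta_k=f(x^k)-\mu_\ell+\frac{\gamma_k}2\rho_k^2$. Therefore (6) and (4) give

$$
\gamma_k\rho_k^2\le\delta_k\le\frac{f(x^k)-f(x^{k+1})}m,\qquad 0\le\xi_{k+1}\le(1-m)\delta_k.
$$

The centres are feasible, so $\{f(x^k)\}$ is nonincreasing and bounded below by $f_*$. Hence it converges, and the three series are finite by telescoping. The centres lie in the bounded set $\{x\in\mathcal F:f(x)\le f(x^0)\}$. This proves (i) and (ii).

By (10), $\langle s^k,w(x^k)\rangle^2\le r\gamma_k\delta_k$, which tends to zero when $\{\gamma_k\}$ is bounded. The relations $\tilde g^k=\mathbb A^\top s^k$ and $w(x^k)\in\mathcal K$ hold for every $k$ and pass to the limit. ∎

**Remark 3.** The boundedness in (iii) comes from [1, Remark 2] and is not repeated in the statement of [1, Theorem 4.4]. Example 5.1 shows that (iii) is false without it. By (ii), $\{\bar\gamma_k\}$ is always bounded. Thus $\gamma_k=\bar\gamma_k+\beta$, with fixed $\beta>0$, is bounded and also bounded away from zero.

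## 4. Optimality of the cluster points

This section goes beyond the theorem of [1] and is not needed for its proof. The optimality condition missing from Theorem 3.3 is $\tilde s\in\mathcal K$. The following weaker property is an adequate substitute.

**Lemma 4.1.** *Let $\{x^k\}\subset\mathcal F^0$ and $0<\gamma_k\le\Gamma$ be arbitrary, and define $\rho_k$ and $s^k$ by (9). If $\sum_k\rho_k^2<\infty$, then*

$$
\limsup_{k\to\infty}\,\langle s^k,v\rangle\ge0\qquad\text{for every }v\in\mathcal K.
$$

*Proof.* Take $k$ large enough that $\rho_k\le\frac12$. Put $z_k=w(x^k)$, $T=\mathcal Q_{z_k^{1/2}}$ and $E=T^{-1}(z_{k+1}-z_k)$. Each eigenvalue $t$ of $E$ satisfies $|t|\le\rho_k$, so

$$
\frac1{1+t}=1-t+\frac{t^2}{1+t}\le1+2\rho_k^2-t.
$$

Hence $(1+2\rho_k^2)e-E-(e+E)^{-1}\in\mathcal K$. We apply $T^{-1}$, which preserves $\mathcal K$, and use $z_k=Te$ and $z_{k+1}=T(e+E)$. This gives

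$$
(1+2\rho_k^2)z_k^{-1}+\gamma_k^{-1}s^k-z_{k+1}^{-1}\in\mathcal K.
$$

By self-duality, the numbers $P_k=\langle z_k^{-1},v\rangle$ are nonnegative and satisfy

$$
P_{k+1}\le(1+2\rho_k^2)P_k+\gamma_k^{-1}\langle s^k,v\rangle. \tag{11}
$$

Suppose that $\langle s^k,v\rangle\le-\eta<0$ for all large $k$. Since $\prod_k(1+2\rho_k^2)<\infty$, inequality (11) shows that $\{P_k\}$ is bounded. Then $\rho_k^2P_k\to0$, and (11) gives $P_{k+1}\le P_k-\eta/(2\Gamma)$ for all large $k$. This contradicts $P_k\ge0$. ∎

**Theorem 4.2.** *Assume (A1)–(A3). Suppose that IPBAVM takes infinitely many serious steps, that $\{\gamma_k\}$ is bounded, and that at least one of the following holds:*

(a) *$\inf_k\gamma_k>0$;*

(b) *$0$ is not a cluster point of $\{w(x^k)\}$, as is the case whenever $b\notin\operatorname{range}\mathbb A$;*

(c) *$f$ is linear.*

*Then $f(x^k)\to f_*$, and every cluster point of $\{x^k\}$ solves (SCP).*

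*Proof.* Let $u$ be a solution and put $f_\infty=\lim f(x^k)\ge f_*$. Cluster points are feasible and have value $f_\infty$, so it suffices to show that $f_\infty\le f_*$.

(a) Theorem 3.3(ii) gives $\sum_k\rho_k^2<\infty$. The aggregate cut at the $k$th serious step lies below $f$, so

$$
\begin{aligned}
f(u)&\ge f(x^k)-\delta_k+\langle s^k,w(u)-w(x^{k+1})\rangle\\
&=f(x^k)-\delta_k+\gamma_k\rho_k^2-\langle s^k,w(x^k)\rangle+\langle s^k,w(u)\rangle.
\end{aligned}
$$

The three middle terms tend to zero by Theorem 3.3. Lemma 4.1 with $v=w(u)$ now gives $f(u)\ge f_\infty$.

(b) Suppose that $f_\infty>f_*$. The sequence $\{x^k\}$ is bounded, and

$$
f_\infty-f_*\le\|g^k\|\,\|x^k-u\|,\qquad
\|w(x^k)\|=\|\mathcal Q_{w(x^k)}^{1/2}e\|\le\sqrt r\,\lambda_{\max}(\mathcal Q_{w(x^k)})^{1/2}.
$$

Hence $\|g^k\|$ and $\kappa(x^k)$ are bounded away from zero, and so is $\gamma_k$. Case (a) gives a contradiction.

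(c) By case (b), we may assume that $w(\bar x)=0$ for some cluster point $\bar x$ of $\{x^k\}$. Then $\mathcal F-\bar x$ is a cone. A linear function that is bounded below on $\mathcal F$ therefore attains its minimum at $\bar x$, so $f_\infty=f(\bar x)=f_*$. ∎

The same lemma applies to the inexact algorithm IPAVM of [1, Section 3.1]. Its iteration reads

$$
\mathbb A^\top s^k+\zeta^{k+1}\in\partial_{\varepsilon_{k+1}}f(x^{k+1}), \tag{12}
$$

where the sequences $\varepsilon_k$, $\|\zeta^{k+1}\|$ and $\eta_k=\|\zeta^{k+1}\|\max(\|x^k\|,\|x^{k+1}\|)$ are summable.

**Proposition 4.3.** *Let $f$ be closed, proper, convex and finite on $\mathcal F$, with $f_*>-\infty$. Suppose that $\{x^k\}\subset\mathcal F^0$ satisfies (12) with these summable errors, and that $0<\inf_k\gamma_k\le\sup_k\gamma_k<\infty$. Then $f(x^k)\to f_*$, and every cluster point of $\{x^k\}$ solves (SCP).*

*Proof.* For $u\in\mathcal F$, inclusion (12) gives

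$$
f(u)\ge f(x^{k+1})+\gamma_k\rho_k^2+\langle s^k,w(u)-w(x^k)\rangle-\|\zeta^{k+1}\|\big(\|u\|+\|x^{k+1}\|\big)-\varepsilon_{k+1}.
$$

Taking $u=x^k$ yields $f(x^{k+1})+\gamma_k\rho_k^2\le f(x^k)+2\eta_k+\varepsilon_{k+1}$. Hence $\{f(x^k)\}$ converges and $\sum_k\rho_k^2<\infty$. For fixed $u$, the displayed inequality, (10) and Lemma 4.1 give $f(u)\ge\lim f(x^k)$. Thus $f(x^k)\to f_*$, and cluster points are optimal by lower semicontinuity. ∎

## 5. Examples on the nonnegative orthant

In both examples $w(x)=x$, so $\mathcal Q_x=\operatorname{Diag}(x)^2$ and $\kappa(x)=\max_ix_i$. We use the polyhedral models of Remark 1.

**Example 5.1** (unbounded parameters). Take $\mathcal K=\mathbb R_+$, $f(x)=x$, $x^0=1$ and $\gamma_k=2^{k+2}$. The model is exact, so every step is serious, and

$$
x^{k+1}=x^k-2^{-k-2}(x^k)^2,\qquad s^k=1.
$$

The iterates decrease to some $\tilde x\ge\frac12$. Hence $\langle w(\tilde x),\tilde s\rangle\ge\frac12$, and complementarity fails.

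**Example 5.2** (vanishing parameters). Take $\mathcal K=\mathbb R^4_+$ and $m=\frac1{20}$. Let $S(x_1,x_2,x_3,x_4)=(x_4,x_1,x_2,x_3)$, and put

$$
c=(27,-20,-54,44),\qquad
f(x)=\max\Big\{\max_{0\le j\le3}\langle S^jc,x\rangle,\ \sum_{i=1}^4x_i-13\Big\}.
$$

The last piece ensures (A3). The origin is not optimal, since $f(1,1,1,1)=-3<0=f(0)$.

Put $\theta=\frac89$, $x^0=(4,3,2,3)$ and $\gamma_k=324\,\theta^k$. Direct computation gives

$$
\big(\langle c,S^jx^0\rangle\big)_{j=0}^3=(72,-73,-90,55),\qquad
x^0-\tfrac1{324}\operatorname{Diag}(x^0)^2c=\theta Sx^0. \tag{13}
$$

We show by induction that $x^k=\theta^kS^kx^0$, and that the model at $x^k$ consists of the cut $\langle S^kc,\cdot\rangle$ and, for $k\ge1$, the cut $\langle S^{k-1}c,\cdot\rangle$.

At this centre $f(x^k)=72\,\theta^k$ and $g^k=S^kc$. The parameter is admissible because

$$
\bar\gamma_k=4\sqrt{5981}\,\theta^k<310\,\theta^k<\gamma_k.
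$$

By (13), the subproblem with the newest cut alone has the solution $y=\theta^{k+1}S^{k+1}x^0$. At $y$, the newest cut equals $-73\,\theta^{k+1}$ and the older cut equals $-90\,\theta^{k+1}$. So $y$ solves the full subproblem, and the older cut has multiplier zero and is discarded.

The actual decrease is $8\,\theta^k$, and the predicted decrease is $(72+73\theta)\theta^k<137\,\theta^k$. Thus (4) holds and $x^{k+1}=y$, which completes the induction. The centres converge to the nonoptimal point $0$.

The parameters remain admissible if a tolerance of at most $1$ is added to $\|g^k\|$. The sequence also satisfies (12) with $\zeta^{k+1}=0$ and the geometrically decreasing errors $\varepsilon_{k+1}=\xi_{k+1}$. So the optimality statement in the abstract of [1] needs a further hypothesis, for either algorithm.

## 6. Concluding remarks

Under (A1)–(A3), and with bounded parameters for complementarity, the convergence theorem of [1] follows from identity (5) and the elementary Lemma 2.1. One further inequality, (11), gives optimality of the cluster points when the parameters are also bounded away from zero. The rule $\gamma_k=\bar\gamma_k+\beta$ meets both requirements. We do not assert that $\{s^k\}$ is bounded or that its cluster points lie in $\mathcal K$, and the proofs use neither property.
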